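\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{float,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[a4paper,margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hl}{H_{\rm low}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
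\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Optimal operation complexity for nonconvex-strongly-concave\\ constrained minimax optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider nonconvex-strongly-concave minimax problems with nonconvex constraints on the outer variable and nonlinear coupled constraints on the inner variable. Lu and Mei showed that an $\eps$-KKT point can be found with $\cO(\eps^{-3.5}\log\eps^{-1})$ gradient and proximal evaluations. Under their assumptions, we give a deterministic method that needs $\cO(\eps^{-2})$ evaluations of each kind and returns an exactly feasible point. The bound has no logarithmic factor in $\eps$, and its constant does not depend on the dimensions or the number of constraints. A matching lower bound shows that the operation complexity of this problem class is $\Theta(\eps^{-2})$. The number of gradient evaluations also has the square-root dependence on the condition number that is known for problems without functional constraints.
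\end{abstract}

\section{Introduction}

This paper determines the first-order complexity of finding an approximate KKT point of
\begin{equation}\label{prob}
\min_{c(x)\le 0}\ \max_{d(x,y)\le 0}\ \{F(x,y):=f(x,y)+p(x)-q(y)\}.
\end{equation}
We write $\X=\dom p\subset\R^n$ and $\Y=\dom q\subset\R^m$, and work in the setting of Lu and Mei \cite{LM2}.\footnote{In \cite{LM2}, $L_c$ and $L_d$ are introduced as Lipschitz constants and then used as bounds on the Jacobians, and the extreme values of $F$ on $\X\times\Y$ are taken to be finite. We state both conventions explicitly.}

\begin{assumption}\label{a1}
\begin{enumerate}[label=(\roman*)]
\item The functions $p$ and $q$ are proper, closed and convex, with compact domains and computable proximal operators. The function $F$ is bounded on $\X\times\Y$.
\item On $\X\times\Y$, the function $f$ is $L_{\nabla f}$-smooth and $\sigma$-strongly concave in $y$, where $0<\sigma\le L_{\nabla f}$.
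\item The maps $c:\R^n\to\R^{\tilde n}$ and $d:\R^n\times\R^m\to\R^{\tilde m}$ are $L_{\nabla c}$-smooth on $\X$ and $L_{\nabla d}$-smooth on $\X\times\Y$, respectively. On these sets $\|\nabla c\|\le L_c$ and $\|\nabla d\|\le L_d$, where $L_c,L_d>0$. Every component of $d$ is convex in $y$.
\end{enumerate}
\end{assumption}

Coupled constraints arise when the first player restricts the actions of the second, as in attacks on resource allocation and network flow problems \cite{THZ}. As in \cite{LM1,LM2}, the \emph{operation complexity} of a method is its number of evaluations of $\nabla f$, $\nabla c$, $\nabla d$ and the proximal operators of $p$ and $q$.

Without the constraints $c$ and $d$, smooth nonconvex-strongly-concave problems are well understood. Their complexity is of order $\sqrt\kappa\,\eps^{-2}$, where $\kappa$ is the condition number of the inner problem \cite{LJJ,ZYGKH}. Zhang, Xu and So \cite{ZXS} recently attained this rate for primal-dual stationarity with a single-loop method, and proved a matching lower bound for projected zero-respecting methods. Tight bounds for the merely concave case appear in \cite{PZL,ZXS}.

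The known bounds are much weaker when nonlinear constraints are present. Linear coupled constraints are treated in \cite{DWZ,THZ,ZWXD}, and convex-concave problems with uncoupled functional constraints in \cite{XY}. For nonlinear coupled constraints, Hu et al.\ \cite{HTWX} gave a reformulation as a minimization problem, and Cao et al.\ \cite{CZZZ} studied a stochastic penalty method. For \eqref{prob} itself, Lu and Mei developed augmented Lagrangian methods with operation complexity $\cO(\eps^{-4}\log\eps^{-1})$ in the concave case \cite{LM1} and $\cO(\eps^{-3.5}\log\eps^{-1})$ in the strongly concave case \cite[Theorem 2]{LM2}. The single-loop method ALDER \cite{ALDER} removes these logarithms, under a weaker inner constraint qualification, when $c$ is absent and $p,q$ are indicator functions. Its bound $\cO(\eps^{-3.5})$ is the best we know of for strongly concave problems with nonlinear coupled constraints.

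For constrained \emph{minimization}, $\cO(\eps^{-2})$ gradient evaluations suffice if the cost of solving convex subproblems is not counted \cite{BDL,CGT,DP}. Zuo et al.\ \cite{ZLLX} count this cost. For $\tilde n$ equality constraints they obtain $\widetilde\cO(\eps^{-5/2})$ proximal evaluations with an accelerated subsolver, and $\widetilde\cO(\tilde n\eps^{-2})$ with a dual cutting-plane subsolver.

We show that $\cO(\eps^{-2})$ operations of every kind suffice for \eqref{prob}. The method of \cite{LM2} loses a factor $\eps^{-3/2}$ because its penalty parameter grows like $\eps^{-1}$. We keep the conditioning independent of $\eps$: the multiplier of $d$ becomes a minimization variable, as in \cite{HTWX,THZ}, and $c$ is handled by an exact penalty. The resulting prox-linear subproblems involve $p$, which is accessible only through its proximal operator. The main difficulty is to solve them with $\cO(1)$ proximal evaluations on average. Two observations make this possible. First, the constraint qualification of \cite{LM2} allows at most $L_c^2/\delta_c^2$ nearly active outer constraints, where $\delta_c$ is its margin, so the dual subproblems are low-dimensional. Second, consecutive dual subproblems have comparable level sets. A localizing ellipsoid can therefore be enlarged and reused, and one volume argument bounds the number of cuts over the whole run.

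Our contributions are the following.
\begin{itemize}
\item Under the assumptions of \cite[Theorem 2]{LM2}, we find an exactly feasible $\eps$-KKT point of \eqref{prob} in $\cO(\eps^{-2})$ operations (Theorem \ref{thm:main}). This saves a factor $\eps^{-3/2}\log\eps^{-1}$. The infeasibility of the starting point only has to be below a fixed constant, rather than below $\sqrt\eps$.
\item The leading term of the gradient count is an absolute constant times $\sqrt{L/\sigma}\,L\Delta_0\eps^{-2}$, where $L$ is a smoothness constant of the Lagrangian and $\Delta_0$ is an initial gap. For affine constraints, $L=2L_{\nabla f}$.
\item The order $\eps^{-2}$ is optimal among deterministic methods (Theorem \ref{thm:lower}). We show this by adapting the construction of Carmon et al.\ \cite{CDHS} to compact domains.
\end{itemize}

Section \ref{sec:comp} presents a method for a composite minimax problem, and Section \ref{sec:main} applies it to \eqref{prob}. Section \ref{sec:lower} states the lower bound. The proofs are in Section \ref{sec:proofs}, and the appendix collects three known tools.

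\subsection{Notation and terminology}

We use $\|\cdot\|$ for the Euclidean and spectral norms, $\one$ for the all-ones vector, and $[\cdot]_+$ for the componentwise positive part. The columns of $\nabla c(x)$ are the gradients $\nabla c_i(x)$, and likewise for $d$. A map is $L$-smooth on a set if its derivative is $L$-Lipschitz there. For a closed convex set $S$, the projection, tangent cone and normal cone are $\Pi_S$, $\cT_S$ and $\cN_S$. We put $\B_R^+=\{\mu\in\R^{\tilde n}_+:\|\mu\|\le R\}$. For $I\subseteq\{1,\dots,\tilde n\}$, $\R^I$ is the subspace of vectors supported on $I$, and $v_I$ is the projection of $v$ onto it.

For any $t>0$, computing $\prox_{tp}(x)=\argmin_u\{tp(u)+\|u-x\|^2/2\}$ counts as one proximal evaluation. We have $\partial_xF=\nabla_xf+\partial p$ and $\partial_yF=\nabla_yf-\partial q$. The diameters of $\X$ and $\Y$ are $D_\bx$ and $D_\by$. The infimum and supremum of $F$ on $\X\times\Y$ are $F_{\rm low}$ and $F_{\rm hi}$, and $\Delta>0$ is an upper bound on $F_{\rm hi}-F_{\rm low}$.

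\begin{defi}[\cite{LM1,LM2}]\label{def:kkt}
A pair $(x,y)\in\X\times\Y$ is an $\eps$-KKT point of \eqref{prob} if, for some $\lambda_\bx\ge0$ and $\lambda_\by\ge0$,
\begin{equation}\label{stat}
\begin{aligned}
&\dist\big(0,\partial_xF(x,y)+\nabla c(x)\lambda_\bx-\nabla_xd(x,y)\lambda_\by\big)\le\eps,\\
&\dist\big(0,\partial_yF(x,y)-\nabla_yd(x,y)\lambda_\by\big)\le\eps,
\end{aligned}
\end{equation}
and each of $\|[c(x)]_+\|$, $\|[d(x,y)]_+\|$, $|\langle\lambda_\bx,c(x)\rangle|$ and $|\langle\lambda_\by,d(x,y)\rangle|$ is at most $\eps$.
\end{defi}

\section{An inexact prox-linear method for composite minimax optimization}\label{sec:comp}

We first treat the problem
\begin{equation}\label{comp}
H^*=\min_z\max_y\{H(z,y):=h(z,y)+P(z)-q(y)\},
\end{equation}
where $q$ is as in Assumption \ref{a1}, and in particular bounded on $\Y$. The function $P$ may be nonconvex and need not have a computable proximal operator.

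\begin{assumption}\label{a2}
There is a constant $L\ge\sigma$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $P$ is lower semicontinuous and has a compact convex domain $\Z$. For each $\bar z\in\Z$ there is a closed convex model $P(\cdot\,;\bar z)$ with domain $\Z$ such that $|P(z)-P(z;\bar z)|\le\frac L2\|z-\bar z\|^2$ on $\Z$.
\item On $\Z\times\Y$, the function $h$ is $L$-smooth and $\sigma$-strongly concave in $y$.
\end{enumerate}
\end{assumption}

Let $\Hl$ be a lower bound for $H$ on $\Z\times\Y$. Given $z^0\in\Z$ and a tolerance $\tau>0$, choose
\begin{equation}\label{Gamma}
\Gamma\ge\max\Big\{2\big(\max_yH(z^0,y)-\Hl\big)+\tfrac{\sigma}{4}D_\by^2,\ 4L\tau^2\Big\}
\end{equation}
and set
\begin{equation}\label{par1}
\kappa=\frac L\sigma,\quad M=32L,\quad \alpha=\frac1{8\sqrt\kappa},\quad \omega=\alpha^2\tau,\quad
K_0=\Big\lceil\frac1\alpha\log\frac{\Gamma}{L\tau^2}\Big\rceil,\quad \bar K=\frac{2\Gamma}{\alpha L\tau^2}.
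\end{equation}
Each iteration takes a prox-linear step in $z$ around a slowly moving center $a^k$, followed by an accelerated step in $y$ \cite{Nes}. The moving center comes from \cite{ZXSL}. It was combined with dual momentum and a fixed-center warm-up in the extragradient method of \cite{ZXS}.

\begin{algorithm}[H]
\caption{An inexact prox-linear method for problem \eqref{comp}}\label{alg1}
\begin{algorithmic}[1]
\REQUIRE $(z^0,y^0)\in\Z\times\Y$, $\tau$ and $\Gamma$. Set $a^0=z^0$, $v^0=y^0$, $\beta_k=0$ for $k<K_0$, and $\beta_k=\alpha/8$ for $k\ge K_0$.
\FOR{$k=0,1,\dots$}
\STATE Set $w^k=(y^k+\alpha v^k)/(1+\alpha)$.
\STATE Find $z^{k+1}\in\Z$ with $\|z^{k+1}-\hat z^{k+1}\|\le\omega$, where
\begin{equation}\label{zstep}
\hat z^{k+1}=\argmin_z\Big\{\langle\nabla_zh(z^k,w^k),z\rangle+P(z;z^k)+\tfrac M2\|z-a^k\|^2\Big\}.
\end{equation}
\STATE With $g^k=\nabla_yh(z^{k+1},w^k)$, set
\[
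y^{k+1}=\prox_{q/M}\Big(w^k+\frac{g^k}M\Big),\qquad
v^{k+1}=\prox_{q/(\alpha M)}\Big((1-\alpha)v^k+\alpha w^k+\frac{g^k}{\alpha M}\Big).
\]
\STATE Set $a^{k+1}=a^k+\beta_k(z^{k+1}-a^k)$.
\STATE Stop and return $(z^{k+1},y^{k+1})$ if
\begin{equation}\label{stop}
\max\{\|z^{k+1}-z^k\|,\ \|z^{k+1}-a^k\|,\ \|y^{k+1}-w^k\|\}\le\tau.
\end{equation}
\ENDFOR
\end{algorithmic}
\end{algorithm}

We measure the movement in iteration $k$ by
\begin{equation}\label{Ek}
E_k=L\|z^{k+1}-z^k\|^2+L\|y^{k+1}-w^k\|^2+\tfrac\sigma5\|y^k-w^k\|^2+16L\beta_k\|z^{k+1}-a^k\|^2.
\end{equation}
The next theorem is proved in Subsection \ref{sec:pf1}.

\begin{thm}[{\bf Complexity of Algorithm \ref{alg1}}]\label{thm:comp}
Suppose that Assumption \ref{a2} and \eqref{Gamma} hold. However the points $z^{k+1}$ are chosen, Algorithm \ref{alg1} stops after $K$ iterations, where
\begin{equation}\label{Kbound}
K\le\frac{\max_yH(z^0,y)-H^*}{\alpha L\tau^2}+\frac1\alpha\Big(\log\frac\Gamma{L\tau^2}+\frac94\Big)\le\bar K.
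\end{equation}
Moreover,
\begin{equation}\label{traj}
\sum_{k=0}^{K-1}E_k\le2\Gamma,\qquad H(\hat z^{k+1},y^{k+1})\le\Hl+8\Gamma\quad(0\le k<K).
\end{equation}
\end{thm}

\begin{rem}
For $\tau$ of order $\eps/L$, \eqref{Kbound} is the rate known for smooth problems over convex sets \cite{ZXS}. Section \ref{sec:main} relies on two further features. The subproblem \eqref{zstep} only has to be solved to a distance proportional to $\tau$. In addition, \eqref{traj} limits the total change between consecutive subproblems.
\end{rem}

\section{A first-order method for constrained minimax optimization}\label{sec:main}

We now return to \eqref{prob}. Let
\[
\cF(\theta)=\{x\in\X:\|[c(x)]_+\|\le\theta\},\qquad \cA(x;\theta)=\{i:c_i(x)\ge-\theta\}.
\]
The following regularity conditions are those of \cite[Assumption 4]{LM2}.

\begin{assumption}\label{a3}
There are positive constants $\theta,\delta_c,\delta_d,L_F$ such that:
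\begin{enumerate}[label=(\roman*)]
\item every $x\in\cF(\theta)$ admits a unit vector $v_x\in\cT_\X(x)$ with $\langle\nabla c_i(x),v_x\rangle\le-\delta_c$ for all $i\in\cA(x;\theta)$;
\item every $x\in\X$ admits a point $\hat y_x\in\Y$ with $d(x,\hat y_x)\le-\delta_d\one$;
\item $F(\cdot,y)$ is $L_F$-Lipschitz on $\X$ for every $y\in\Y$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{a4}
A point $x^0\in\X$ with $\|[c(x^0)]_+\|\le\theta/50$ is available.
\end{assumption}

Assumption \ref{a4} is implied by \cite[Assumption 3]{LM2}, which supplies a point with $\|[c(x^0)]_+\|\le\sqrt\eps$ for every $\eps\in(0,1)$.

To put \eqref{prob} in the form \eqref{comp}, define the $\eps$-independent constants
\begin{equation}\label{par2}
\begin{gathered}
r=\frac{4\Delta}{\delta_d},\qquad
R=\max\Big\{\frac{2(L_F+rL_d)}{\delta_c},\ \frac{80(\Delta+rL_dD_\by)}\theta\Big\},\qquad \Gamma=\frac{R\theta}{10},\\
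L=2L_{\nabla f}+2rL_{\nabla d}+RL_{\nabla c},\qquad \gamma=\frac{2L_d}L,\qquad \rho=\frac\theta{4L_c},\qquad
s=\min\Big\{\tilde n,\Big\lceil\frac{L_c^2}{\delta_c^2}\Big\rceil\Big\}.
\end{gathered}
\end{equation}
Given $\eps>0$, let
\begin{equation}\label{par3}
\tau=\frac\eps{35L},\qquad \nu_c=\frac{L_c\eps}L,\qquad \nu_d=\gamma\eps,\qquad \tilde c=c+\nu_c\one,\qquad \tilde d=d+\nu_d\one,
\end{equation}
and take the remaining parameters from \eqref{par1}. Tightening the constraints in this way is a standard route to exact feasibility; see, e.g., \cite{MJY}. Let $\Lambda=\{\lambda\in\R^{\tilde m}_+:\|\lambda\|_1\le r\}$. For $z=(x,\gamma\lambda)$ and $\bar z=(\bar x,\gamma\bar\lambda)$ in $\Z=\X\times\gamma\Lambda$, put
\begin{equation}\label{lift}
\begin{gathered}
h(z,y)=f(x,y)-\langle\lambda,\tilde d(x,y)\rangle,\qquad P(z)=p(x)+R\|[\tilde c(x)]_+\|,\\
P(z;\bar z)=p(x)+R\|[\tilde c(\bar x)+\nabla c(\bar x)^T(x-\bar x)]_+\|.
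\end{gathered}
\end{equation}

Write $z^k=(x^k,\gamma\lambda^k)$ and $a^k=(a_x^k,\gamma a_\lambda^k)$. Problem \eqref{zstep} separates, and its solution is $\hat z^{k+1}=(\hat x^{k+1},\gamma\lambda^{k+1})$ with
\begin{align}
\lambda^{k+1}&=\Pi_\Lambda\big(a_\lambda^k+\tilde d(x^k,w^k)/(M\gamma^2)\big),\label{lstep}\\
\hat x^{k+1}&=\argmin_x\Big\{p(x)+\tfrac M2\|x-b^k\|^2+R\|[\ell_k(x)]_+\|\Big\},\label{xstep}
\end{align}
where
\[
b^k=a_x^k-\nabla_xh(z^k,w^k)/M,\qquad \ell_k(x)=\tilde c(x^k)+\nabla c(x^k)^T(x-x^k).
\]
The dual of \eqref{xstep} is to maximize over $\B_R^+$ the concave function
\[
\phi_k(\mu)=\min_x\cL_k(x,\mu),\qquad \cL_k(x,\mu):=p(x)+\tfrac M2\|x-b^k\|^2+\langle\mu,\ell_k(x)\rangle.
\]
The inner minimizer and the dual gradient are
\[
x_k(\mu)=\prox_{p/M}\big(b^k-\nabla c(x^k)\mu/M\big),\qquad \nabla\phi_k(\mu)=\ell_k(x_k(\mu)).
\]
Thus $\phi_k$ is $(L_c^2/M)$-smooth on $\R^{\tilde n}$, and one dual gradient costs one proximal evaluation of $p$.

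Dual cutting-plane methods were used for problems with few constraints in \cite{Xu,ZLLX}. Our subsolver works on a set $I$ of nearly active constraints and keeps its ellipsoid
\[
\cE(\mu,B)=\{\mu+Bu:u\in\R^I,\ \|u\|\le1\}
\]
from one call to the next. Here $\mu\in\R^I$, and $B$ is an invertible linear map on $\R^I$. Let $\B_I=\B_R^+\cap\R^I$ and
\begin{equation}\label{par4}
\eta=\frac{M\omega^2}{8s},\qquad J=\Big\lceil\frac{2RL_c}{M\omega}\Big\rceil,\qquad
\xi_k=\omega+\|b^k-b^{k-1}\|+\|x^k-x^{k-1}\|,\qquad \vartheta_k=\frac{100s\,\xi_k^2}{\omega^2}.
\end{equation}

\begin{algorithm}[H]
\caption{Call $k$ of the subsolver for \eqref{xstep}}\label{alg2}
\begin{algorithmic}[1]
\REQUIRE $x^k$, $b^k$, $\ell_k$ and, if $k\ge1$, the state $(\bar x,I,\mu,B)$ left by call $k-1$.
\STATE If $k=0$, or call $k-1$ reached step 5, or $\|x^k-\bar x\|>\rho$, then \emph{restart}: set $\bar x=x^k$, $I=\cA(x^k;\theta)$, $\mu=0$ and $B=R\,\mathrm{Id}$. Otherwise replace $B$ by $\vartheta_kB$.
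\STATE If $\mu\notin\B_I$, set $g=\Pi_{\B_I}(\mu)-\mu$. If $\mu\in\B_I$, set $g=(\nabla\phi_k(\mu))_I$, and go to step 4 when $\|B^Tg\|\le4s\eta$.
\STATE \emph{Cut}: with $\mathbf e=B^Tg/\|B^Tg\|$, replace $(\mu,B)$ by
\begin{equation}\label{cut}
\mu^+=\mu+\frac{4s-1}{8s(s+1)}B\mathbf e,\qquad
B^+=\sqrt{1+\frac1{2s^2}}\;B\Big(\mathrm{Id}-\Big(1-\sqrt{\frac s{s+1}}\Big)\mathbf e\mathbf e^T\Big),
\end{equation}
and go to step 2.
\STATE If $\|x_k(\mu)-x^k\|\le\rho$, return $\mu^k=\mu$ and $x^{k+1}=x_k(\mu^k)$.
\STATE Otherwise obtain $\mu^k$ from $J$ iterations of FISTA for $\max_{\B_R^+}\phi_k$, started at $0$ (see Lemma \ref{lem:fista}). Return $\mu^k$ and $x^{k+1}=x_k(\mu^k)$.
\end{algorithmic}
\end{algorithm}

When $I$ is empty, $\mu=g=0$ and step 2 passes directly to step 4. The complete method is as follows.

\begin{algorithm}[H]
\caption{A first-order method for problem \eqref{prob}}\label{alg3}
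\begin{algorithmic}[1]
\REQUIRE $\eps>0$, $x^0$ as in Assumption \ref{a4}, and $y^0\in\Y$.
\STATE Run Algorithm \ref{alg1} on \eqref{lift} from $z^0=(x^0,0)$ and $y^0$, computing $\lambda^{k+1}$ by \eqref{lstep} and $x^{k+1}$ by Algorithm \ref{alg2}. Let $K$ be the number of iterations.
\STATE Output $(x,y)=(x^K,y^K)$, $\lambda_\by=\lambda^K$ and $\lambda_\bx=\Pi_{\B_R^+}\big(\mu^{K-1}+ML_c^{-2}\ell_{K-1}(x^K)\big)$.
\end{algorithmic}
\end{algorithm}

To state our main result, let $f^*(x)=\max\{F(x,y):d(x,y)\le0\}$ and
\begin{equation}\label{D0}
\Delta_0=\max_yF(x^0,y)-\inf_{x\in\X}f^*(x)+R\|[c(x^0)]_+\|,\qquad
\Theta_\eps=2+\frac{8R(\sqrt s\,\theta+L_cD_\bx)}\eta.
\end{equation}
Note that $\Delta_0\le\Delta+R\|[c(x^0)]_+\|$. The proof is given in Subsection \ref{sec:pf2}.

\begin{thm}[{\bf Complexity of Algorithm \ref{alg3}}]\label{thm:main}
Suppose that Assumptions \ref{a1}, \ref{a3} and \ref{a4} hold, and that
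\begin{equation}\label{small}
0<\eps\le\min\Big\{L_F,\ \frac\Delta{2D_\by},\ \frac{L\delta_d}{8L_d},\ \frac{L\theta}{200\sqrt s\,L_c},\ \sqrt{L\Delta}\Big\}.
\end{equation}
Then Algorithm \ref{alg3} terminates, and the following hold.
\begin{enumerate}[label=(\roman*)]
\item The output satisfies \eqref{stat} and
\[
c(x)\le0,\qquad d(x,y)\le0,\qquad |\langle\lambda_\bx,c(x)\rangle|\le\frac{2RL_c}L\eps,\qquad |\langle\lambda_\by,d(x,y)\rangle|\le\frac{4rL_d}L\eps.
\]
\item Each of $\nabla f$, $\nabla c$, $\nabla d$, $c$, $d$ and the proximal operator of $q$ is evaluated at most $2K$ times, where
\begin{equation}\label{Kmain}
K\le9800\sqrt\kappa\Big(\frac{L\Delta_0}{\eps^2}+\frac{\sqrt s\,RL_c+2rL_d}\eps\Big)+8\sqrt\kappa\Big(\log\frac{L\Gamma}{\eps^2}+10\Big).
\end{equation}
\item The number of proximal evaluations of $p$ and the number of cuts are each at most
\begin{equation}\label{Np}
N=\bar K+11s^2\bar K\log\big(3\cdot10^5s\kappa^{5/2}\big)
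+11s^2\Big(1+\frac2\rho\sqrt{\frac{2\bar K\Gamma}L}\Big)\log\Theta_\eps+\frac{8\Gamma(J+1)}{L\rho^2},
\end{equation}
where $\bar K=19600\sqrt\kappa\,L\Gamma\eps^{-2}$ and $J=\lceil140\kappa RL_c\eps^{-1}\rceil$. The first two terms are $\cO(\eps^{-2})$, and the last two are $\cO(\eps^{-1}\log\eps^{-1})$.
\end{enumerate}
In particular, with $\eps$ replaced by $\eps/\max\{1,2RL_c/L,4rL_d/L\}$, Algorithm \ref{alg3} finds a feasible $\eps$-KKT point of \eqref{prob} in $\cO(\eps^{-2})$ operations.
\end{thm}

\begin{rem}
\begin{enumerate}[label=(\roman*)]
\item Since $s\le\lceil L_c^2/\delta_c^2\rceil$, the counts are bounded in terms of the constants in the assumptions alone, uniformly in $n,m,\tilde n,\tilde m$. This is the same sense in which the bound $\cO(\eps^{-3.5}\log\eps^{-1})$ of \cite{LM2} is dimension-free.
\item No subproblem solver is hidden in these counts. The remaining work consists of matrix-vector products, rank-one updates, and projections onto $\Lambda$ and $\B_R^+$. A cut takes $\cO(ns+s^2)$ arithmetic operations and at most one proximal evaluation.
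\item Algorithm \ref{alg3} uses $\theta$, $\delta_c$, $\delta_d$, $L_F$, $\Delta$ and $D_\by$ to set its parameters. In \cite{LM2} these constants enter only the analysis. We have not tried to optimize the numerical factors.
\end{enumerate}
\end{rem}

\section{A lower complexity bound}\label{sec:lower}

The classical $\Omega(\eps^{-2})$ bound of \cite{CDHS} concerns unconstrained minimization. Assumption \ref{a1} requires compact domains, whose boundaries could create new stationary points. The next theorem, proved in Subsection \ref{sec:pf3}, confirms that the bound persists when all problem constants are held fixed.

\begin{thm}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Given $L_{\nabla f},\Delta>0$, one can fix $D_\bx$, $D_\by$ and the other constants in Assumptions \ref{a1} and \ref{a3} so that the following holds for every $\eps>0$. For every deterministic method that knows $p,q,c,d$ and accesses $f$ through its values and gradients, there is an instance with these constants, and with every point of $\X$ feasible, on which the method needs at least $\lfloor c_0L_{\nabla f}\Delta\eps^{-2}\rfloor$ queries to output a point satisfying \eqref{stat}.
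\end{thm}

\begin{rem}
Theorems \ref{thm:main} and \ref{thm:lower} show that the deterministic operation complexity of \eqref{prob} is $\Theta(\eps^{-2})$. For affine $c$ and $d$, the leading term of \eqref{Kmain} is an absolute constant times $\sqrt{L_{\nabla f}/\sigma}\,L_{\nabla f}\Delta_0\eps^{-2}$. It has the same form as the lower bound of \cite[Theorem 5.4]{ZXS}, which concerns projected zero-respecting methods for problems without functional constraints and allows an unbounded primal domain. We do not know whether the factor $s^2\log(2s\kappa)$ in \eqref{Np} is necessary.
\end{rem}

\section{Proof of the main results}\label{sec:proofs}

\subsection{Proof of the main result in Section \ref{sec:comp}}\label{sec:pf1}

Throughout this subsection, Assumption \ref{a2} and \eqref{Gamma} are in force. For $u\in\Y$, define
\begin{gather*}
H_k(z,u)=H(z,u)+\tfrac M2\|z-a^k\|^2,\qquad \psi_k(u)=\min_{z\in\Z}H_k(z,u),\qquad \Psi_k=\sup_{u\in\Y}\psi_k(u),\\
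\chi_k=\min_{z\in\Z}\{H_k(z,y^k)-8L\|z-z^k\|^2\},\qquad
V_k=\sup_{u\in\Y}\big\{2\psi_k(u)+\tfrac\sigma4\|u-v^k\|^2\big\}-\chi_k.
\end{gather*}
We will show that $V_k$ is a potential function.

Let $\bar z=tz_1+(1-t)z_2$ with $z_1,z_2\in\Z$ and $t\in[0,1]$. Convexity of the model gives
\[
P(\bar z)=P(\bar z;\bar z)\le tP(z_1)+(1-t)P(z_2)+\tfrac L2t(1-t)\|z_1-z_2\|^2.
\]
Hence $P+\frac L2\|\cdot\|^2$ is convex, and $H_k(\cdot,u)$ is $30L$-strongly convex. The minimax theorem \cite{Sion} then gives $\Psi_k=\min_z\max_uH_k(z,u)\ge H^*$. Also $\chi_k\le\psi_k(y^k)\le\Psi_k$, so $V_k\ge2\Psi_k-\chi_k\ge\Psi_k$. In summary,
\begin{equation}\label{order}
\Hl\le H^*\le\Psi_k\le V_k.
\end{equation}

In the next three lemmas we fix $k$, drop the superscript $k$, write $+$ for the superscript $k+1$, and put $\hat z=\hat z^{k+1}$ and $\beta=\beta_k$. Let
\[
e=L^2\omega^2/\sigma=\alpha^2L\tau^2/64.
\]
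Then $L\omega^2\le e$, $\alpha\le1/8$ and $\alpha^2M=\sigma/2$. Since $\|z^+-\hat z\|\le\omega$ and $(t+\omega)^2\le\frac43t^2+4\omega^2$, every $z'$ satisfies
\begin{equation}\label{conv}
\tfrac34\|z'-z^+\|^2-3\omega^2\le\|z'-\hat z\|^2\le\tfrac43\|z'-z^+\|^2+4\omega^2.
\end{equation}

The first lemma describes the step in $y$.

\begin{lemma}\label{lem:y}
For every $u\in\Y$,
\begin{align*}
H_k(\hat z,y^+)\ge{}&(1-\alpha)H_k(\hat z,y)+\alpha H_k(\hat z,u)+\tfrac\sigma4\|u-v^+\|^2-(1-\alpha)\tfrac\sigma4\|u-v\|^2\\
&+15L\|y^+-w\|^2+\tfrac\sigma5\|y-w\|^2-2e.
\end{align*}
\end{lemma}

\begin{proof}
Consider the concave function $l(u)=H_k(\hat z,w)+q(w)+\langle g,u-w\rangle-q(u)$. We have
\[
H_k(\hat z,u)-l(u)=h(\hat z,u)-h(\hat z,w)-\langle g,u-w\rangle,\qquad \|g-\nabla_yh(\hat z,w)\|\le L\omega.
\]
Smoothness, strong concavity and Young's inequality therefore give
\begin{equation}\label{sandwich}
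-L\|u-w\|^2-e\le H_k(\hat z,u)-l(u)\le-\tfrac\sigma4\|u-w\|^2+e\qquad(u\in\Y).
\end{equation}
Let $\bar v=(1-\alpha)v+\alpha w$ and $\tilde y=(1-\alpha)y+\alpha v^+$. The definition of $w$ gives $\tilde y-w=\alpha(v^+-\bar v)$. The point $y^+$ maximizes $l-\frac M2\|\cdot-w\|^2$, and $v^+$ maximizes the strongly concave function $\alpha l-\frac\sigma4\|\cdot-\bar v\|^2$. Consequently,
\begin{align*}
l(y^+)-16L\|y^+-w\|^2&\ge l(\tilde y)-\tfrac\sigma4\|v^+-\bar v\|^2\\
&\ge(1-\alpha)l(y)+\alpha l(v^+)-\tfrac\sigma4\|v^+-\bar v\|^2\\
&\ge(1-\alpha)l(y)+\alpha l(u)-\tfrac\sigma4\|u-\bar v\|^2+\tfrac\sigma4\|u-v^+\|^2.
\end{align*}
Apply the left inequality of \eqref{sandwich} at $y^+$, and the right one at $y$ and $u$. The claim then follows from $\|u-\bar v\|^2\le(1-\alpha)\|u-v\|^2+\alpha\|u-w\|^2$ and $(1-\alpha)/4\ge1/5$.
\end{proof}

The second lemma describes the step in $z$.

\begin{lemma}\label{lem:z}
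For every $z'\in\Z$,
\[
H_k(z',y^+)\ge H_k(\hat z,y^+)+10L\|z'-z^+\|^2-4L\|z^+-z\|^2-L\|y^+-w\|^2-53e.
\]
\end{lemma}

\begin{proof}
Let $\Phi$ be the objective in \eqref{zstep}, and let $\zeta=\nabla_zh(z,y^+)-\nabla_zh(z,w)$, so that $\|\zeta\|\le L\|y^+-w\|$. By Assumption \ref{a2}, there is a constant $C$ such that
\[
|H_k(z',y^+)-\Phi(z')-\langle\zeta,z'\rangle-C|\le L\|z'-z\|^2\qquad(z'\in\Z).
\]
Put $t=\|z'-\hat z\|$. Strong convexity gives $\Phi(z')\ge\Phi(\hat z)+16Lt^2$, and hence
\begin{align*}
H_k(z',y^+)-H_k(\hat z,y^+)&\ge16Lt^2-L\|y^+-w\|t-L(t+\|\hat z-z\|)^2-L\|\hat z-z\|^2\\
&\ge\tfrac{27}2Lt^2-3L\|\hat z-z\|^2-\tfrac L2\|y^+-w\|^2.
\end{align*}
Now bound $t^2$ from below and $\|\hat z-z\|^2$ from above by \eqref{conv}. The resulting error is $(\frac{81}2+12)L\omega^2\le53e$.
\end{proof}

Combining the two steps with the movement of the center gives the descent inequality.

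\begin{lemma}\label{lem:pot}
$V_{k+1}\le(1-\alpha)V_k+\alpha\Psi_k-E_k+\alpha L\tau^2/4$.
\end{lemma}

\begin{proof}
Let $A=\|z^+-a\|$ and $Q=M\beta(1-\beta/2)A^2$. Expanding the square in $H_{k+1}$ gives
\begin{equation}\label{shift}
H_{k+1}(z',u)=H_k(z',u)-Q-M\beta\langle z'-z^+,z^+-a\rangle.
\end{equation}
By \eqref{shift}, Lemma \ref{lem:z} and the inequality $2Lt^2-M\beta At\ge-4M\beta^2A^2$,
\begin{equation}\label{chi}
\chi_{k+1}\ge H_k(\hat z,y^+)-Q-4M\beta^2A^2-4L\|z^+-z\|^2-L\|y^+-w\|^2-53e.
\end{equation}
Fix $u\in\Y$, let $z_u$ minimize $H_k(\cdot,u)$, and put $U=\|z_u-z^+\|$. The definition of $\chi_k$, strong convexity and \eqref{conv} give
\begin{align*}
H_k(\hat z,y)&\ge\chi_k+8L\|\hat z-z\|^2\ge\chi_k+6L\|z^+-z\|^2-24e,\\
H_k(\hat z,u)&\ge\psi_k(u)+15L\|\hat z-z_u\|^2\ge\psi_k(u)+11LU^2-45e.
\end{align*}
Insert these bounds into Lemma \ref{lem:y}, and the result into \eqref{chi}. Write $E'=E_k-\frac12M\beta A^2$ for the sum of the first three terms in \eqref{Ek}. Since $6(1-\alpha)-4\ge1$ and $24(1-\alpha)+45\alpha\le27$, we obtain
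\begin{align*}
\chi_{k+1}\ge{}&(1-\alpha)\chi_k+\alpha\psi_k(u)+\tfrac\sigma4\|u-v^+\|^2-(1-\alpha)\tfrac\sigma4\|u-v\|^2\\
&+11\alpha LU^2+E'-Q-4M\beta^2A^2-82e.
\end{align*}
On the other hand, \eqref{shift} at $z'=z_u$ gives $\psi_{k+1}(u)\le\psi_k(u)-Q+M\beta AU$. Therefore
\begin{align*}
2\psi_{k+1}(u)+\tfrac\sigma4\|u-v^+\|^2-\chi_{k+1}\le{}&(1-\alpha)\big(2\psi_k(u)+\tfrac\sigma4\|u-v\|^2-\chi_k\big)+\alpha\psi_k(u)-E'+82e\\
&+\big[-Q+4M\beta^2A^2+2M\beta AU-11\alpha LU^2\big].
\end{align*}
Maximizing over $U$ and using $\beta\le\alpha/8\le1/64$, we bound the square bracket by
\[
-M\beta A^2\Big(1-\frac{9\beta}2-\frac{32\beta}{11\alpha}\Big)\le-\frac12M\beta A^2.
\]
Finally, $82e\le\alpha L\tau^2/4$. Taking the supremum over $u$ completes the proof.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:comp}}]
Since $a^0=z^0$, we have $\psi_0(u)\le H(z^0,u)$ and $\chi_0\ge\Hl$. Hence $\Psi_0\le\max_yH(z^0,y)$, and \eqref{Gamma} gives $V_0\le\Hl+\Gamma$.

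Suppose that the algorithm performs more than $K_0$ iterations. For $k\le K_0$ we have $a^k=z^0$ and thus $\Psi_k=\Psi_0$. Lemma \ref{lem:pot} and \eqref{order} give
\[
V_{K_0}-\Psi_0\le(1-\alpha)^{K_0}\Gamma+L\tau^2/4\le2L\tau^2.
\]
For every $k$, they also give
\begin{equation}\label{descent}
V_{k+1}\le V_k-E_k+\alpha L\tau^2/4.
\end{equation}
If $k\ge K_0$ and \eqref{stop} fails, then $E_k\ge2\alpha L\tau^2$, so $V_{k+1}\le V_k-\alpha L\tau^2$. Since $V_k\ge H^*$, we conclude in all cases that
\[
K\le K_0+1+\frac{\Psi_0-H^*+2L\tau^2}{\alpha L\tau^2}.
\]
As $\alpha\le1/8$, this proves the first inequality in \eqref{Kbound}. The second follows from \eqref{Gamma}, because $\log t+9/4\le t$ for $t\ge4$.

Summing \eqref{descent} and using $K\le\bar K$, we get
\[
V_k-\Hl+\sum_{j<k}E_j\le\tfrac32\Gamma\qquad(0\le k\le K).
\]
Together with \eqref{order}, this proves the first part of \eqref{traj}. Minimizing over $z'$ in Lemma \ref{lem:z} gives
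\[
H(\hat z^{k+1},y^{k+1})\le\psi_k(y^{k+1})+4E_k+53e\le V_k+6\Gamma+53e\le\Hl+8\Gamma,
\]
where we used $53e\le L\tau^2\le\Gamma/4$.
\end{proof}

\subsection{Proof of the main result in Section \ref{sec:main}}\label{sec:pf2}

Throughout this subsection, the hypotheses of Theorem \ref{thm:main} are in force. Condition \eqref{small} implies
\begin{equation}\label{small2}
\nu_d\le\delta_d/4,\qquad L_c\omega\le\nu_c\le\sqrt s\,\nu_c\le\theta/200,\qquad \omega\le\rho/50,\qquad 4L\tau^2\le\Delta\le\Gamma.
\end{equation}
We begin by bounding the number of nearly active constraints.

\begin{lemma}\label{lem:sparse}
If $x\in\cF(\theta)$, then $|\cA(x;\theta)|\le s$.
\end{lemma}

\begin{proof}
Assumption \ref{a3}(i) gives $\delta_c^2|\cA(x;\theta)|\le\|\nabla c(x)^Tv_x\|^2\le L_c^2$.
\end{proof}

The next lemma shows that Theorem \ref{thm:comp} applies and keeps the iterates in $\cF(\theta)$.

\begin{lemma}\label{lem:lift}
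The data \eqref{lift} satisfy Assumption \ref{a2} and \eqref{Gamma}, with $z^0=(x^0,0)$ and $\Hl=F_{\rm low}-rL_dD_\by$. Moreover,
\begin{equation}\label{gap}
\max_yH(z^0,y)-H^*\le\Delta_0+R\sqrt s\,\nu_c+r\nu_d,
\end{equation}
and every run of Algorithm \ref{alg1} on these data has $x^k\in\cF(\theta)$ for all $k$.
\end{lemma}

\begin{proof}
The map $\|[\cdot]_+\|$ is convex and $1$-Lipschitz, and $RL_{\nabla c}\le L$. This gives Assumption \ref{a2}(i). The function $h$ is $\sigma$-strongly concave in $y$ because $\lambda\ge0$. Its gradients with respect to $(x,y)$ and $\gamma\lambda$ are $\nabla f-\nabla d\,\lambda$ and $-\tilde d/\gamma$. Between two points, with the second marked by primes, the full gradient changes by
\[
\big(\nabla f-\nabla f'-(\nabla d-\nabla d')\lambda,\ 0\big)-\big(\nabla d'(\lambda-\lambda'),\ (d-d')/\gamma\big).
\]
Hence the gradient is Lipschitz with constant $L_{\nabla f}+rL_{\nabla d}+L_d/\gamma\le L$.

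For all $i$ we have $\tilde d_i(x,y)\le\tilde d_i(x,\hat y_x)+L_dD_\by\le L_dD_\by$. It follows that
\begin{equation}\label{Hlow}
H(z,y)\ge\Hl+R\|[\tilde c(x)]_+\|\qquad\text{on }\Z\times\Y.
\end{equation}
Only indices in $\cA(x^0;\theta)$ can have $\tilde c_i(x^0)>0$. By Lemma \ref{lem:sparse} and \eqref{small2},
\begin{equation}\label{c0}
\|[\tilde c(x^0)]_+\|\le\|[c(x^0)]_+\|+\sqrt s\,\nu_c\le\theta/40.
\end{equation}
Strong concavity of $F(x,\cdot)$ at the midpoint of a diameter of $\Y$ gives $\sigma D_\by^2\le8\Delta$. Therefore
\[
2\big(\max_yH(z^0,y)-\Hl\big)+\tfrac\sigma4D_\by^2\le4(\Delta+rL_dD_\by)+R\theta/20\le\Gamma,
\]
and \eqref{Gamma} holds by \eqref{small2}.

Restricting the maximization to those $y$ with $d(x,y)\le0$ shows that $\max_yH(z,y)\ge f^*(x)-r\nu_d$. With \eqref{c0}, this gives \eqref{gap}. Finally, \eqref{traj} and \eqref{Hlow} yield $\|[\tilde c(\hat x^{k+1})]_+\|\le8\Gamma/R=4\theta/5$. Hence $\|[c(x^{k+1})]_+\|\le4\theta/5+L_c\omega\le\theta$.
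\end{proof}

We now analyze the subsolver. Let $\hat x_{k,I}$ solve the \emph{restricted} problem, obtained from \eqref{xstep} by replacing $\ell_k(x)$ with $(\ell_k(x))_I$. Define
\[
G_{k,I}(\mu)=\max_{\B_I}\phi_k-\phi_k(\mu)\qquad(\mu\in\B_I).
\]
When $I=\{1,\dots,\tilde n\}$ we write $G_k$; in this case $\hat x_{k,I}=\hat x^{k+1}$. By the minimax theorem, $\max_{\B_I}\phi_k$ equals the optimal value of the restricted problem, which is at least $\cL_k(\hat x_{k,I},\mu)$ for every $\mu\in\B_I$. Strong convexity of $\cL_k(\cdot,\mu)$ then gives
\begin{equation}\label{gapdist}
\tfrac M2\|x_k(\mu)-\hat x_{k,I}\|^2\le G_{k,I}(\mu)\qquad(\mu\in\B_I).
\end{equation}

Dual solutions of consecutive subproblems may be far apart. The next lemma shows that their dual gaps are nevertheless comparable.

\begin{lemma}\label{lem:stab}
If $k\ge1$ and $\|x^k-\hat x_{k-1,I}\|\le\omega$, then
\[
G_{k-1,I}(\mu)\le2G_{k,I}(\mu)+6M\xi_k^2\qquad(\mu\in\B_I).
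\]
\end{lemma}

\begin{proof}
Write $\hat x=\hat x_{k-1,I}$ and $t=\xi_k-\omega$. For a constant $C$ independent of $(x,\mu)$,
\begin{align*}
\cL_k(x,\mu)-\cL_{k-1}(x,\mu)-C={}&\langle\mu,\tilde c(x^k)-\ell_{k-1}(x^k)\rangle\\
&+\big\langle M(b^{k-1}-b^k)+(\nabla c(x^k)-\nabla c(x^{k-1}))\mu,\ x-x^k\big\rangle.
\end{align*}
Since $RL_{\nabla c}\le M$, for $x\in\X$ and $\mu\in\B_I$ the absolute value of this expression is at most
\[
\tfrac M2t^2+Mt(\omega+\|x-\hat x\|)\le\tfrac M2\xi_k^2+M\xi_k\|x-\hat x\|\le\tfrac32M\xi_k^2+\tfrac M4\|x-\hat x\|^2.
\]
Taking $x=x_{k-1}(\mu)$ and using \eqref{gapdist}, we obtain
\[
\phi_k(\mu)-C\le\phi_{k-1}(\mu)+\tfrac12G_{k-1,I}(\mu)+\tfrac32M\xi_k^2.
\]
Let $\mu^*$ maximize $\phi_{k-1}$ over $\B_I$. By \eqref{gapdist}, $x_{k-1}(\mu^*)=\hat x$. Thus $\cL_{k-1}(x,\mu^*)\ge\phi_{k-1}(\mu^*)+\frac M2\|x-\hat x\|^2$, and so
\[
\phi_k(\mu^*)-C\ge\phi_{k-1}(\mu^*)-\tfrac32M\xi_k^2.
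\]
Subtracting gives $G_{k,I}(\mu)\ge\phi_k(\mu^*)-\phi_k(\mu)\ge\frac12G_{k-1,I}(\mu)-3M\xi_k^2$.
\end{proof}

This comparison justifies reusing the ellipsoid. For the set $I$ used in call $k$, let
\[
S_k=\{\mu'\in\B_I:G_{k,I}(\mu')\le\eta\}.
\]
We use the convention $\det B=1$ when $I$ is empty.

\begin{lemma}\label{lem:sub}
Every call $k$ of Algorithm \ref{alg2} made by Algorithm \ref{alg3} has the following properties.
\begin{enumerate}[label=(\roman*)]
\item From the end of step 1 onward, $|I|\le s$, $S_k\subseteq\cE(\mu,B)$ and $\det B\ge(R/\Theta_\eps)^{|I|}$.
\item The call reaches step 4, and at that moment $G_{k,I}(\mu)\le M\omega^2/2$.
\item The returned values satisfy $G_k(\mu^k)\le M\omega^2/2$ and $\|x^{k+1}-\hat x^{k+1}\|\le\omega$.
\item If the call reaches step 5, then $\|x^{k+1}-x^k\|\ge\rho/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $k$. By (iii) for the earlier calls, the iterations performed so far form the beginning of a valid run of Algorithm \ref{alg1}, which could be completed with exact steps. Lemma \ref{lem:lift} therefore gives $x^0,\dots,x^k\in\cF(\theta)$. After step 1 we thus have $\bar x\in\cF(\theta)$, $I=\cA(\bar x;\theta)$ and $\|x^k-\bar x\|\le\rho$. By Lemma \ref{lem:sparse}, $|I|\le s$.

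(i) After a restart, $\cE(\mu,B)\supseteq\B_I\supseteq S_k$. Suppose that there is no restart. Then call $k-1$ used the same $I$ and returned in step 4, so $\|x^k-\hat x_{k-1,I}\|\le\omega$ by (ii) and \eqref{gapdist}. Let $\mu'\in S_k$ and $t=\vartheta_k/2\ge1$. Since $\xi_k\ge\omega$, Lemma \ref{lem:stab} gives
\[
G_{k-1,I}(\mu')\le(2+48s\xi_k^2/\omega^2)\eta\le t\eta.
\]
Let $\mu^*$ maximize $\phi_{k-1}$ over $\B_I$. By convexity of $G_{k-1,I}$, both $\mu^*$ and $\mu''=\mu^*+(\mu'-\mu^*)/t$ lie in $S_{k-1}$, and hence in the inherited ellipsoid $\cE(\mu,B)$. It follows that
\[
\mu'=t\mu''-(t-1)\mu^*\in\cE(\mu,(2t-1)B)\subseteq\cE(\mu,\vartheta_kB).
\]
So the inclusion holds after step 1.

Next consider a cut, and let $\mu'\in S_k$. If $\mu\notin\B_I$, the projection inequality gives $\langle g,\mu'-\mu\rangle\ge0$. If $\mu\in\B_I$, concavity and the failed test in step 2 give
\[
\langle g,\mu'-\mu\rangle\ge\phi_k(\mu')-\phi_k(\mu)\ge-\eta\ge-\|B^Tg\|/(4s).
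\]
By Lemma \ref{lem:cut}, the inclusion survives the cut.

For $i\in I$ we have $|\tilde c_i(\bar x)|\le2\theta$. Hence $\|(\ell_k(x))_I\|\le2(\sqrt s\,\theta+L_cD_\bx)$ on $\X$, and therefore $G_{k,I}\le4R(\sqrt s\,\theta+L_cD_\bx)$ on $\B_I$. By convexity, $S_k$ contains the copy of $\B_I$ shrunk by the factor $2/\Theta_\eps$ about a maximizer of $\phi_k$. The volume of $\B_I$ is $(R/2)^{|I|}$ times that of the unit ball in $\R^I$. Comparing volumes gives the bound on $\det B$.

(ii) By Lemma \ref{lem:cut}, each cut lowers $\log\det B$ by at least $1/(11s)$. By (i), the number of cuts is therefore finite. When the test in step 2 succeeds, the maximizers of $\phi_k$ over $\B_I$ lie in $\cE(\mu,B)$. Concavity gives $G_{k,I}(\mu)\le\|B^Tg\|\le4s\eta=M\omega^2/2$.

(iii) If $i\notin I$ and $\|x-x^k\|<2\rho$, then
\[
(\ell_k(x))_i\le c_i(\bar x)+\nu_c+3L_c\rho<-\theta+\theta/200+3\theta/4<0.
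\]
Thus the full and restricted primal objectives agree on the open ball of radius $2\rho$ about $x^k$. Both are strongly convex. If either minimizer lies in that ball, the two problems consequently have the same minimizer and the same optimal value.

If the call returns in step 4, then (ii) and \eqref{gapdist} give $\|\hat x_{k,I}-x^k\|\le\rho+\omega<2\rho$. Hence $G_k(\mu^k)=G_{k,I}(\mu^k)\le M\omega^2/2$. If it returns in step 5, Lemma \ref{lem:fista} gives
\[
G_k(\mu^k)\le\frac{2L_c^2R^2}{M(J+1)^2}\le\frac{M\omega^2}2.
\]
In both cases, \eqref{gapdist} gives the distance bound.

(iv) Suppose that $\|x^{k+1}-x^k\|<\rho/2$. Then $\|\hat x^{k+1}-x^k\|<\rho/2+\omega$, so $\hat x_{k,I}=\hat x^{k+1}$. The point tested in step 4 then satisfies $\|x_k(\mu)-x^k\|<\rho/2+2\omega\le\rho$, and step 5 is not reached.
\end{proof}

By Lemmas \ref{lem:lift} and \ref{lem:sub}, Algorithm \ref{alg3} is a valid run of Algorithm \ref{alg1}, and Theorem \ref{thm:comp} applies to it. We can now add up the cost of all calls.

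\begin{lemma}\label{lem:count}
The number of cuts and the number of proximal evaluations of $p$ are each at most the quantity $N$ in \eqref{Np}.
\end{lemma}

\begin{proof}
By \eqref{traj}, $\sum_{k<K}\|x^{k+1}-x^k\|^2\le2\Gamma/L$. By Lemma \ref{lem:sub}(iv), step 5 is therefore reached at most $8\Gamma/(L\rho^2)$ times, and each visit costs $J+1$ proximal evaluations. Between two consecutive restarts, the iterates $x^k$ travel a path of length at least $\rho/2$. By the Cauchy--Schwarz inequality, the number $N_0$ of restarts satisfies
\[
N_0\le1+\frac2\rho\sqrt{2\bar K\Gamma/L}.
\]

A restart sets $\log\det B=|I|\log R$. An enlargement raises $\log\det B$ by at most $s\log\vartheta_k$, and a cut lowers it by at least $1/(11s)$. By Lemma \ref{lem:sub}(i), it never falls more than $s\log\Theta_\eps$ below its value at the last restart. Since every $\vartheta_k\ge1$, the total number of cuts is at most
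\begin{equation}\label{cuts}
11s^2\Big(N_0\log\Theta_\eps+\sum_{k=1}^{K-1}\log\vartheta_k\Big).
\end{equation}

It remains to bound the sum. The definition of $b^k$, the $L$-smoothness of $h$, \eqref{Ek} and $\beta_{k-1}\le1/64$ give
\begin{align*}
\xi_k&\le\omega+\beta_{k-1}\|z^k-a^{k-1}\|+\tfrac{33}{32}\|z^k-z^{k-1}\|+\tfrac1{32}\big(\|y^k-w^{k-1}\|+\|w^k-y^k\|\big)\\
&\le\omega+\tfrac{35}{32}\sqrt{E_{k-1}/L}+\tfrac1{32}\sqrt{5\kappa E_k/L}.
\end{align*}
Hence $\xi_k^2\le3\omega^2+4E_{k-1}/L+\kappa E_k/L$. By \eqref{par1}, $\Gamma/L=256\kappa^{3/2}\bar K\omega^2$. With \eqref{traj}, this yields
\[
\sum_{k=1}^{K-1}\xi_k^2\le3\bar K\omega^2+10\kappa\Gamma/L\le2563\,\kappa^{5/2}\bar K\omega^2.
\]
Thus $\sum_k\vartheta_k\le W\bar K$, where $W=3\cdot10^5s\kappa^{5/2}$. Summing the inequality $\log\vartheta_k\le\log W-1+\vartheta_k/W$ gives $\sum_k\log\vartheta_k\le\bar K\log W$.

Each visit to step 2 costs at most one proximal evaluation, and step 4 reuses the last one. The number of visits is $K$ plus the number of cuts. Adding $\bar K$, \eqref{cuts} and the cost of step 5 gives \eqref{Np}.
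\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:main}}]
Statement (iii) is Lemma \ref{lem:count}. Each iteration evaluates every map listed in (ii) at most twice. The bound \eqref{Kmain} follows from \eqref{Kbound} and \eqref{gap}, since $1/(\alpha L\tau^2)=9800\sqrt\kappa L\eps^{-2}$ and $\log1225+9/4\le10$. It remains to prove (i). Let $k=K-1$, so that \eqref{stop} holds.

\emph{Stationarity.} The vector $\lambda_\bx$ is a projected gradient step from $\mu^k$ for the $(L_c^2/M)$-smooth function $\phi_k$. Hence
\begin{equation}\label{mult}
\frac{L_c^2}{2M}\|\lambda_\bx-\mu^k\|^2\le\phi_k(\lambda_\bx)-\phi_k(\mu^k)\le\frac{M\omega^2}2,
\qquad\text{so}\qquad L_c\|\lambda_\bx-\mu^k\|\le M\omega.
\end{equation}
The proximal steps that produced $x$ and $y$ give
\[
-M(x-a_x^k)-\nabla_xh(z^k,w^k)-\nabla c(x^k)\mu^k\in\partial p(x),\qquad g^k-M(y-w^k)\in\partial q(y).
\]
The two sets in \eqref{stat} are $\nabla_xh(z^K,y)+\nabla c(x)\lambda_\bx+\partial p(x)$ and $\nabla_yh(z^K,y)-\partial q(y)$. By \eqref{stop} and \eqref{mult}, their distances from the origin are at most
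\[
M\tau+\sqrt2L\tau+RL_{\nabla c}\tau+M\omega\le\big(32+\sqrt2+1+\tfrac12\big)L\tau\le\eps
\qquad\text{and}\qquad(M+L)\tau\le\eps,
\]
respectively. This proves \eqref{stat}.

\emph{Normal vectors.} The projections that define $\lambda_\bx$ and $\lambda_\by$ give
\[
\pi_c:=\ell_k(x)-\frac{L_c^2}M(\lambda_\bx-\mu^k)\in\cN_{\B_R^+}(\lambda_\bx),\qquad
\pi_d:=\tilde d(x^k,w^k)-M\gamma^2(\lambda_\by-a_\lambda^k)\in\cN_\Lambda(\lambda_\by).
\]
By \eqref{stop} and \eqref{mult},
\[
\|\pi_c-\tilde c(x)\|\le2L_c\tau+L_c\omega\le\nu_c,\qquad
\|\pi_d-\tilde d(x,y)\|\le\sqrt2L_d\tau+M\gamma\tau\le\nu_d.
\]
Therefore, componentwise,
\begin{equation}\label{between}
c(x)\le\pi_c\le c(x)+2\nu_c\one,\qquad d(x,y)\le\pi_d\le d(x,y)+2\nu_d\one.
\end{equation}
Both $\B_R^+$ and $\Lambda$ contain the origin, so $\langle\lambda_\bx,\pi_c\rangle\ge0$ and $\langle\lambda_\by,\pi_d\rangle\ge0$. It follows that
\begin{equation}\label{compl}
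-\langle\lambda_\bx,c(x)\rangle\le2\nu_c\|\lambda_\bx\|_1,\qquad-\langle\lambda_\by,d(x,y)\rangle\le2\nu_d\|\lambda_\by\|_1.
\end{equation}

\emph{The inner constraints.} The function $F(x,\cdot)-\langle\lambda_\by,d(x,\cdot)\rangle$ is concave, so \eqref{stat} implies
\[
F(x,\hat y_x)-\langle\lambda_\by,d(x,\hat y_x)\rangle\le F(x,y)-\langle\lambda_\by,d(x,y)\rangle+\eps D_\by.
\]
By Assumption \ref{a3}(ii), \eqref{compl} and \eqref{small}, we get $(\delta_d-2\nu_d)\|\lambda_\by\|_1\le3\Delta/2$. Hence $\|\lambda_\by\|_1\le3\Delta/\delta_d<r$. The norm constraint in $\Lambda$ is thus inactive, so $\pi_d\le0$. By \eqref{between}, $d(x,y)\le0$. Then \eqref{compl} gives $|\langle\lambda_\by,d(x,y)\rangle|\le2r\nu_d=4rL_d\eps/L$.

\emph{The outer constraints.} Setting one entry of $\lambda_\bx$ to zero keeps it in $\B_R^+$. So $(\lambda_\bx)_i>0$ implies $(\pi_c)_i\ge0$, and then $c_i(x)\ge-2\nu_c\ge-\theta$ by \eqref{between}. Thus $\lambda_\bx$ is supported on $\cA(x;\theta)$. Also $x\in\cF(\theta)$ by Lemma \ref{lem:lift}, so the vector $v_x$ of Assumption \ref{a3}(i) exists.

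Let $\zeta\in\partial_xF(x,y)$ attain the first distance in \eqref{stat}. For $x'\in\X$, convexity of $p$ and Assumption \ref{a3}(iii) give
\[
\langle\zeta,x'-x\rangle\le\lim_{t\downarrow0}\frac{F(x+t(x'-x),y)-F(x,y)}t\le L_F\|x'-x\|.
\]
Since $\cT_\X(x)$ is the closed cone generated by $\X-x$, we obtain $\langle\zeta,v_x\rangle\le L_F$. Taking the inner product of the stationarity residual with $v_x$, as in \cite{LM2}, yields
\[
\delta_c\|\lambda_\bx\|_1\le L_F+rL_d+\eps<2(L_F+rL_d)\le\delta_cR.
\]
Hence $\|\lambda_\bx\|\le\|\lambda_\bx\|_1<R$, so $\pi_c\le0$. By \eqref{between}, $c(x)\le0$. Finally, \eqref{compl} gives $|\langle\lambda_\bx,c(x)\rangle|\le2R\nu_c=2RL_c\eps/L$.
\end{proof}

\subsection{Proof of the main result in Section \ref{sec:lower}}\label{sec:pf3}

\begin{proof}[{\bf Proof of Theorem \ref{thm:lower}}]
Let $\bar f_T$ and $\bar L$ be as in Lemma \ref{lem:cdhs}. Put
\[
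\sigma=\frac{L_{\nabla f}}{\bar L+1},\qquad D=\sqrt{\frac\Delta{4\sigma}},\qquad t=\frac{2\eps}\sigma,\qquad
T=\Big\lfloor\frac{D^2}{(48t)^2}\Big\rfloor=\Big\lfloor\frac{\sigma\Delta}{(192\eps)^2}\Big\rfloor.
\]
We may assume $T\ge1$. Let $p$ and $q$ be the indicator functions of $\X=\{x\in\R^{2T}:\|x\|\le D\}$ and $\Y=[-D,D]$, and let $c\equiv-2$ and $d\equiv-1$. For a matrix $U\in\R^{2T\times T}$ with orthonormal columns $U_1,\dots,U_T$, define
\[
f(x,y)=\sigma t^2\bar f_T(U^\top x/t)+\tfrac\sigma4\|x\|^2-\tfrac\sigma2y^2.
\]
This function is $L_{\nabla f}$-smooth and $\sigma$-strongly concave in $y$. On $\X$ we have $\|\nabla_xf\|\le\sigma(23t\sqrt T+D/2)\le\sigma D$. Hence $F_{\rm hi}-F_{\rm low}\le\frac52\sigma D^2\le\Delta$. Assumptions \ref{a1} and \ref{a3} hold with
\[
L_F=\sigma D,\qquad \theta=\delta_c=\delta_d=L_c=L_d=1,\qquad L_{\nabla c}=L_{\nabla d}=0.
\]
None of these constants depends on $\eps$.

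We claim that $\dist(0,\nabla_xf(x,y)+\cN_\X(x))>\eps$ whenever $x\in\X$ and $\langle U_T,x\rangle=0$. If $\|x\|=D$, the inner product of any element of this set with $x/D$ is at least
\[
\sigma(D/2-23t\sqrt T)\ge\sigma t\sqrt T\ge2\eps.
\]
If $\|x\|<D$, put $u=U^\top x/t$ and take $j$ from Lemma \ref{lem:cdhs}(iii). Then
\[
|\langle U_j,\nabla_xf(x,y)\rangle|=\sigma t\,|\partial_j\bar f_T(u)+u_j/2|>\sigma t/2=\eps.
\]
This proves the claim. Since $\nabla c$ and $\nabla d$ vanish, such a point violates \eqref{stat} for every choice of multipliers.

Now run the method for at most $T-1$ queries, and let $x^{(1)},x^{(2)},\dots$ be the $x$-components of these queries, followed by that of its output if it stops. Once $x^{(i)}$ is announced, choose $U_i$ as a unit vector orthogonal to $x^{(1)},\dots,x^{(i)}$ and $U_1,\dots,U_{i-1}$. At the end, choose any remaining columns orthogonal to all announced points and earlier columns. These choices are possible in dimension $2T$. Coordinates $i,\dots,T$ of $U^\top x^{(i)}$ then vanish. By Lemma \ref{lem:cdhs}(ii), the answer to query $i$ depends only on $U_1,\dots,U_i$, so all answers are consistent with the final matrix $U$. An output produced after fewer than $T$ queries is orthogonal to $U_T$ and therefore violates \eqref{stat}. The theorem follows with $c_0=192^{-2}(\bar L+1)^{-1}$.
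\end{proof}

\appendix
\section{Auxiliary results}

The first lemma is a version of the shallow-cut ellipsoid update of Yudin and Nemirovski; see \cite[Chapter 3]{GLS}. We include a proof because we use one formula in every dimension up to $s$.

\begin{lemma}\label{lem:cut}
Let $1\le|I|\le s$, $0\ne g\in\R^I$ and $\det B>0$, and let $(\mu^+,B^+)$ be given by \eqref{cut}. Then $\cE(\mu^+,B^+)$ contains every $\mu'\in\cE(\mu,B)$ with $\langle g,\mu'-\mu\rangle\ge-\|B^Tg\|/(4s)$. Moreover,
\[
\log\det B^+\le\log\det B-\frac1{11s}.
\]
\end{lemma}

\begin{proof}
Write $\mu'=\mu+Bu$ with $\|u\|\le1$, and put $t=\langle\mathbf e,u\rangle\in[-\frac1{4s},1]$. Then $\|u\|^2+\frac1s(t+\frac1{4s})(t-1)\le1$. With $t_0=\frac{4s-1}{8s(s+1)}$, completing the square gives
\[
\|u-t\mathbf e\|^2+\frac{s+1}s(t-t_0)^2\le1+\frac1{4s^2}+\frac{s+1}st_0^2\le1+\frac1{2s^2}.
\]
This says that $\mu'\in\cE(\mu^+,B^+)$. Furthermore,
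\[
2\log\frac{\det B^+}{\det B}=|I|\log\Big(1+\frac1{2s^2}\Big)-\log\Big(1+\frac1s\Big)\le\frac{1/2-\log2}s\le-\frac2{11s}.\qedhere
\]
\end{proof}

\begin{lemma}[{\cite[Theorem 4.4]{BT}}]\label{lem:fista}
Let $\phi$ be concave and $L_\phi$-smooth on a Euclidean space, and let $\mu^*$ maximize $\phi$ over a closed convex set $S$. Started at $\mu_0$ with step size $1/L_\phi$, FISTA uses $J\ge1$ gradients and $J$ projections to produce $\mu_J\in S$ with
\[
\phi(\mu^*)-\phi(\mu_J)\le\frac{2L_\phi\|\mu_0-\mu^*\|^2}{(J+1)^2}.
\]
\end{lemma}

\begin{lemma}[{\cite[Section 4]{CDHS}}]\label{lem:cdhs}
There is an absolute constant $\bar L$ such that, for every integer $T\ge1$, some $\bar L$-smooth function $\bar f_T:\R^T\to\R$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\|\nabla\bar f_T(u)\|\le23\sqrt T$ for all $u$.
\item If $u_i=\dots=u_T=0$, then $\partial_j\bar f_T(u)=0$ for all $j>i$.
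\item If $|u_T|<1$, then some index $j$ satisfies $|u_j|<1$ and $|\partial_j\bar f_T(u)|>1$.
\end{enumerate}
\end{lemma}

\begin{thebibliography}{99}
\bibitem{Xu} Y.~Xu. First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems. arXiv:2010.02282, 2020.
\end{thebibliography}

\end{document}
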